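# Limits of bias training against dimensionality reduction in deep neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a deep random network, mean-field theory predicts that every layer adds a positive term to the inverse dimensionality of the representation. We ask how far this law can be defeated by training all biases jointly, at unlimited precision, while the Gaussian weights stay frozen. We work in the weak-signal (linearized) regime at width $N$. We assume that no squared neural gain exceeds a fixed multiple of its layer average, and that no input eigenvalue exceeds a fixed multiple of the mean. With high probability, the mean-field recursion is then an asymptotic lower bound on the inverse dimensionality for all such biases at once, at depths $l\ll(N/\ln N)^{1/3}$. An explicit example shows that the exponent $1/3$ is optimal. At every depth the dimensionality is $O(\sqrt{Nl}+N\ln N/l)$. Yet at fixed width and large enough depth, suitable biases whiten any full-rank input exactly. The best attainable dimensionality is therefore non-monotonic in depth, with a bottleneck of order $N^{2/3}$ up to a logarithmic factor.

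*Introduction.*—A sensory hierarchy can change its representations without changing its synapses. Shifting the threshold of a neuron changes its gain, and gain modulation alone can whiten a signal in a sufficiently overcomplete circuit [1]. Artificial networks have a similar freedom. Tuning one scale and one shift per neuron lets a frozen random network reproduce a smaller target network [2]. It is therefore natural to ask which properties of a deep random network survive such tuning.

Huang [3] identified a basic property of the untuned network. In his mean-field theory, each layer adds a term $\Upsilon\ge1$ to the inverse of the normalized dimensionality. He proposed using this mechanism to control the complexity of representations. The theory was later extended to correlated synapses [4], and related spectral broadening is known for Jacobians [5] and for products with fixed gates [6]. Daneshmand *et al.* [7] analyzed one adaptive choice of gains, batch normalization. For linear residual networks, under technical assumptions, they proved a depth-averaged dimensionality of order at least $\sqrt N$. However, these works do not bound what can be achieved by the best gains, chosen with knowledge of every weight. Here, we prove such bounds for the linearized propagation from which the recursion of Ref. [3] is derived.

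Under the two boundedness assumptions stated below, our results have two parts. (i) Training cannot slow the dimensionality reduction, even by a constant factor, before a depth of about $N^{1/3}$. Beyond this depth it can. (ii) Once the representation has passed this bottleneck, regaining a dimensionality proportional to $N$ requires a depth at least proportional to $N$. For a full-rank input, complete recovery does occur at a sufficiently large depth.

*A deep network with trained biases.*—The hidden representations are $h_l=\phi(W_lh_{l-1}+b_l)$, with $\phi=\tanh$. The $N\times N$ matrices $W_l$ have independent $\mathcal N(0,g/N)$ entries. The input is $h_0=\varepsilon v$, where $v$ is centered with a deterministic covariance $C_0\neq0$. Let $x_{l,i}$ be the pre-activation of neuron $i$ at zero input, and call $K_{l,i}=\phi'(x_{l,i})$ its gain. As $\varepsilon\to0$, dominated convergence gives $\varepsilon^{-2}\mathrm{Cov}(h_l)\to C_l$, where

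$$C_l=K_lW_lC_{l-1}W_l^TK_l,\qquad K_l=\mathrm{diag}(K_{l,1},\dots,K_{l,N}).\tag{1}$$

All our results concern Eq. (1). Following Ref. [3], we define

$$D_l=\frac{(\operatorname{tr}C_l)^2}{\operatorname{tr}C_l^2},\qquad \Upsilon_l=\frac{N^{-1}\sum_iK_{l,i}^4}{\big(N^{-1}\sum_iK_{l,i}^2\big)^2}\ge1 .$$

For random biases, the recursion of Ref. [3] reads

$$\frac N{D_l}=\frac N{D_0}+\sum_{k=1}^l\Upsilon_k.\tag{2}$$

By choosing the biases from the bottom layer upward, one can realize any gains in $(0,1]$. Rescaling a layer does not change $D_l$. Training the biases thus amounts to choosing arbitrary positive gains, and the value of $g>0$ plays no role.

Fix a constant $\Lambda>1$. We assume throughout that $\|C_0\|\le\Lambda\operatorname{tr}C_0/N$. We call positive gains *admissible* if every layer $k$ satisfies

$$\max_iK_{k,i}^2\le\frac{\Lambda}{N}\sum_iK_{k,i}^2 .$$

This holds whenever the layer average of $(\phi')^2$, denoted $\kappa$ in Ref. [3], is at least $1/\Lambda$. For large $\Lambda$, it excludes only layers that are almost entirely saturated.

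Let $D_l^*$ be the supremum of $D_l$ over admissible gains, taken after all weights have been drawn. The positive constants $c_1,c_2,c_3$ below depend only on $\Lambda$. In Theorems 1–3, $N$ is sufficiently large in terms of $\Lambda$.

**Theorem 1.** *With probability at least $1-e^{-N/3}$, for all depths $l\geq1$ and all admissible gains,*

$$\frac N{D_l}\ \ge\ \left[1-c_1\Big(\frac{l^3\ln N}{N}\Big)^{1/5}\right]\left(\frac N{D_0}+\sum_{k=1}^l\Upsilon_k\right).\tag{3}$$

*If $l^3\ln N=o(N)$, then $D_l^*\,(N/D_0+l)/N\to1$ in probability, and equal gains are asymptotically optimal.*

The depth scale has a heuristic explanation. About $N/l$ eigenvalues carry the variance at depth $l$. For fixed gains, the probability of reshaping them appreciably is exponentially small in $(N/l)^2$. There are $Nl$ gains to tune, and the two numbers balance at $l=N^{1/3}$.

The obstacle to a proof is precision. Gains are real numbers, and the obvious bound on the amplification of a rounding error is exponential in $l$. We show that only a few directions amplify strongly. After deleting them, rounding changes the network by a matrix of small norm, while the deletion itself has small rank (appendix A). Theorem 1 then follows by tracking three spectral moments (appendix B).

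*Beyond the critical depth.*—To see that the exponent $1/3$ cannot be improved, let each neuron lower its gain when its input variance is above the expected value. Write the $i$-th row of $W_l$ as $\sqrt{g/N}\,z_i^T$, and set

$$K_{l,i}^2\ \propto\ 1-\eta\tanh\xi_i,\qquad \xi_i=\frac{z_i^TC_{l-1}z_i-\operatorname{tr}C_{l-1}}{\|C_{l-1}\|_F}.\tag{4}$$

Here $\|\cdot\|_F$ is the Frobenius norm. We fix $\eta$ by $(1+\eta)/(1-\eta)=\min(\Lambda,2)$, so that the gains are admissible. Batch normalization responds to the same variance, but compares its fluctuation with the mean. Equation (4) compares it with the much smaller spread across neurons.

**Theorem 2.** *With probability at least $1-\exp(-N^{1/6})$, the gains (4) give $D_l\ge c_2N^{2/3}$ for all $l\le\exp(N^{1/6})$.*

The proof is in appendix C. Since Eq. (2) predicts $N/D_l\ge l$, these gains violate it by an unbounded factor once $l\gg N^{1/3}$. Applying Theorem 1 at a small multiple of $(N/\ln N)^{1/3}$, we also obtain, with high probability,

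$$c_2N^{2/3}\ \le\min_{l\le\exp(N^{1/6})}D_l^*\ =\ O\big(N^{2/3}(\ln N)^{1/3}\big).\tag{5}$$

Every admissible network thus passes through a bottleneck. The next theorem limits how quickly it can emerge (appendix D).

**Theorem 3.** *With probability at least $1-e^{-N/3}$, for all $l\ge1$,*

$$D_l^*\le c_3\Big(\sqrt{Nl}+\frac{N\ln N}{l}\Big).$$

For $l\ge N^{1/3}(\ln N)^{2/3}$, reaching dimensionality $d$ therefore needs at least of order $d^2$ trainable gains. This is the number that the constructions of Ref. [2] use to prescribe an entire $d\times d$ matrix. The bound does not follow from counting parameters, since $D_l\ge d$ is a single inequality. With orthogonal weights, equal gains would preserve $D_0$ forever.

Finally, the loss of dimensionality is reversible.

**Theorem 4.** *Fix $N\geq2$ and let $C_0$ be invertible. Almost surely, for every sufficiently large $l$, there are admissible gains for which $C_l$ is a multiple of the identity. In particular, $D_l^*=N$.*

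The construction (appendix E) exchanges expanding and contracting directions, so that all directions accumulate the same growth. This idea comes from the theory of Lyapunov exponents, where it was used by Mañé and by Bochi and Viana [8].

*Summary.*—For weak signals and admissible gains, the additive law of Ref. [3] constrains every trained choice of biases up to a depth of about $N^{1/3}$, and no further. The optimal dimensionality first falls like $N/l$ to about $N^{2/3}$. For full-rank inputs it eventually returns to $N$, but not before a depth of order $N$. We have not shown that the growth $\sqrt{Nl}$ is attained, and Theorem 4 gives no quantitative bound on the recovery depth. Signals of finite amplitude, almost fully saturated layers, and the logarithm in Eq. (5) also remain open.

## Appendix A: Rounding the gains at the cost of a small rank

In appendices A–D, the constants $c>0$ and those implicit in $\lesssim$ and $O(\cdot)$ depend only on $\Lambda$. We set $g=1$ and $\operatorname{tr}C_0=N$. In appendices A, B and D, we normalize $\sum_iK_{k,i}^2=N$, so that $K_{k,i}^2\le\Lambda$ and $\Upsilon_k\le\Lambda$. Put

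$$A_k=K_kW_k,\qquad X_k=A_k\cdots A_1C_0^{1/2},\qquad C_k=X_kX_k^T.$$

Eigenvalues $\lambda_a$ and singular values $\sigma_a$ are listed in decreasing order.

We use the following standard facts [9].

- An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It exceeds its mean by $t$ with probability at most $e^{-t^2/2L^2}$.
- $\mathbb P(\|W_k\|>3)\le e^{-N/2}$. Let $\Omega$ be the event that $\|W_k\|\le3$ for all $k\le N$.
- If $y_1,\dots,y_N\in\mathbb R^j$ are independent with sub-Gaussian norms $O(1)$, and $j\le u\le N$, then with probability at least $1-2e^{-u}$,

$$\Big\|N^{-1}\sum_i\big(y_iy_i^T-\mathbb Ey_iy_i^T\big)\Big\|\lesssim\sqrt{u/N}.\tag{A1}$$

We also use Weyl's inequality: $\sigma_{a+m}(X)\le\sigma_a(Y)$ when $\operatorname{rank}(X-Y)\le m$. Finally, the Cauchy–Schwarz inequality gives, for every $m$,

$$\sqrt{D_l}\le\sqrt m+\frac{\sum_{a>m}\lambda_a(C_l)}{\|C_l\|_F}.\tag{A2}$$

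Fix $l\le N$ and $\rho\le1$. Divide $[0,\sqrt\Lambda]^{Nl}$ into cubes of side $\rho$, and pick one normalized admissible gain sequence from each cube that contains one. This deterministic set, the *$\rho$-net*, has at most $(2\sqrt\Lambda/\rho)^{Nl}$ elements.

For a fixed gain sequence and a threshold $B\ge\Lambda$, define a pruned covariance by

$$G_0=C_0,\qquad G_k^-=A_kG_{k-1}A_k^T+N^{-3}I,\qquad G_k=\Pi_kG_k^-.\tag{A3}$$

Here $\Pi_k$ projects onto the eigenspaces of $G_k^-$ with eigenvalues at most $B$. The other eigenvalues are *removed*. Let $m_k$ be the number removed in the first $k$ layers, and put $m=m_l$. Define also $Y_0=X_0$ and $Y_k=\Pi_kA_kY_{k-1}$. All objects with index $k$ are determined by $W_1,\dots,W_k$.

**Lemma.** *Suppose that $\Omega$ holds and $\rho N^3B\le1$. Let $K'$ differ from the fixed gains by at most $\rho$ in each entry, and let $X_l'$ be its product. Then there is a matrix $Y_l'$ with*

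$$\operatorname{rank}(X_l'-Y_l')\le m,\qquad\|Y_l'-Y_l\|\le\rho N^3B .$$

*Moreover, $\operatorname{rank}(X_l-Y_l)\le m$.*

*Proof.* Let $P_{kk}=\Pi_k$ and $P_{kn}=\Pi_kA_kP_{k-1,n}$ for $n<k$. By induction,

$$G_k=Y_kY_k^T+R_k,\qquad R_k=N^{-3}\sum_{n=1}^kP_{kn}P_{kn}^T.\tag{A4}$$

Since $\|G_k\|\le B$, we have $\|Y_k\|\le\sqrt B$ and $\|P_{kn}\|\le N^{3/2}\sqrt B$.

Using the same projections, define $Y_0'=X_0$ and $Y_k'=\Pi_kA_k'Y_{k-1}'$, where $A_k'=K_k'W_k$. Then

$$Y_k'-Y_k=\sum_{n=1}^kP_{kn}(A_n'-A_n)Y_{n-1}' .$$

Hence $\omega=\max_k\|Y_k'-Y_k\|$ satisfies $\omega\le3\rho N^{5/2}\sqrt B\,(\sqrt B+\omega)$. For $N\ge36$, this gives $\omega\le\rho N^3B$. The rank bounds follow from

$$X_k'-Y_k'=A_k'(X_{k-1}'-Y_{k-1}')+(I-\Pi_k)A_k'Y_{k-1}',$$

which also applies when $K'=K$. ∎

## Appendix B: Analysis below the critical depth

We prove Theorem 1. Set

$$\epsilon=\Big(\frac{12\,l^3\ln N}N\Big)^{1/5},\qquad B=\frac l\epsilon,\qquad x=12Nl\ln N=\frac{\epsilon^5N^2}{l^2},\qquad\rho=N^{-10}.$$

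We may assume that $\epsilon$ is below a small constant, since otherwise Eq. (3) is trivial for large $c_1$. Then $l\le N^{1/3}$ and $\Lambda\le B\le N$.

Fix a point of the $\rho$-net, and put

$$T_k=A_k^TA_k-I,\qquad H_k=G_{k-1}^{1/2}T_kG_{k-1}^{1/2}.$$

The matrix $G_k^-$ has the same spectrum as $G_{k-1}+H_k+N^{-3}I$.

**Linear fluctuations.** Let $Q_k\succeq0$ be determined by $W_1,\dots,W_{k-1}$, with $\|Q_k\|\le\alpha$ and $\operatorname{tr}Q_k^2\le Nv$. Conditionally on these weights,

$$\operatorname{tr}Q_kT_k=N^{-1}\sum_{i,a}K_{k,i}^2\lambda_a(Q_k)(z_{ia}^2-1),$$

with independent standard Gaussians $z_{ia}$. Its log moment generating function is at most $2\Lambda v\theta^2$ for $|\theta|\le N/(4\Lambda\alpha)$. The maximal inequality for exponential supermartingales gives, outside probability $2e^{-x}$,

$$\max_{n\le l}\Big|\sum_{k\le n}\operatorname{tr}Q_kT_k\Big|\lesssim\sqrt{lvx}+\frac{\alpha x}N .$$

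Let $\chi_k$ be the indicator of $\operatorname{tr}G_{k-1}\le2N$. Taking $\alpha=B^p$ and $v=2B^{2p-1}$ yields

$$\max_{n\le l}\Big|\sum_{k\le n}\chi_k\operatorname{tr}G_{k-1}^pT_k\Big|\lesssim\epsilon^{3-p}Nl^{p-1},\qquad p=1,2,3.\tag{B1}$$

Since $0\preceq R_k\preceq G_k$, the same argument gives the bound for $p=1$ with $R$ in place of $G$.

**Quadratic fluctuations.** Let $U,V$ be commuting positive semidefinite matrices determined by the earlier layers. In their common eigenbasis, $\mathbb E(T_k)_{ab}^2=\Upsilon_k(1+\delta_{ab})/N$. Thus $F(W_k)=\|UT_kV\|_F$ has conditional second moment

$$\nu^2=\frac{\Upsilon_k}N\big(\operatorname{tr}U^2\operatorname{tr}V^2+\operatorname{tr}U^2V^2\big).$$

On the convex set $\{\|W\|\le3\}$, the function $F$ is $6\Lambda\|U\|\|V\|$-Lipschitz in Frobenius norm. Let $\hat F$ be $F$ composed with the nearest-point projection onto this set. As a function of $\sqrt NW_k$, it is Lipschitz with constant $L=6\Lambda\|U\|\|V\|/\sqrt N$.

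The complement of the set has exponentially small probability, so $\|F-\hat F\|_{L^2}\le L$. Also $\operatorname{Var}\hat F\le L^2$, and hence $|\mathbb E\hat F-\nu|\le2L$. On $\Omega$, outside probability $2e^{-x}$, we conclude that

$$\big|\,\|UT_kV\|_F-\nu\,\big|\lesssim\|U\|\|V\|\sqrt{x/N}.\tag{B2}$$

We apply this twice in each layer. For $U=V=G_{k-1}^{1/2}$, the right side is at most $\epsilon^{3/2}\sqrt N$. For $U=G_{k-1}$ and $V=G_{k-1}^{1/2}$, it is at most $\epsilon\sqrt{Nl}$.

The net has at most $e^{11Nl\ln N}$ points. With probability at least $1-e^{-N/3}$, the event $\Omega$ and all these estimates therefore hold for all net points and all depths under consideration. The rest of the proof of Eq. (3) is deterministic.

**Three moments.** Let $t_p(k)$ be $\operatorname{tr}G_k^p$ plus the sum of the $p$-th powers of the eigenvalues removed so far. Write $G=G_{k-1}$, $T=T_k$ and $H=H_k$. Apart from the shift $N^{-3}I$, the increments of $t_1,t_2,t_3$ are, respectively,

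$$\operatorname{tr}GT,\qquad2\operatorname{tr}G^2T+\|H\|_F^2,\qquad3\operatorname{tr}G^3T+3\operatorname{tr}GH^2+\operatorname{tr}H^3 .$$

On $\Omega$ we have $G+H\preceq9\Lambda G$. The shifts thus add $O(lN^{-2}B^{p-1})$ to $t_p$ in total, which is absorbed by the right side of Eq. (B1).

By induction, Eq. (B1) gives $t_1(k)=N(1+O(\epsilon^2))$ and $\chi_k=1$ for all $k$. Equation (B2) then gives $\|H\|_F^2\lesssim N$, so $t_2(k)\lesssim Nl$. Using Eq. (B2) again,

$$\operatorname{tr}GH^2=\|GTG^{1/2}\|_F^2\lesssim Nl.$$

Since $H\preceq9\Lambda G$ and $H^2\succeq0$, we also have $\operatorname{tr}H^3\le9\Lambda\operatorname{tr}GH^2$. Therefore $t_3(l)\lesssim Nl^2$. Each removed eigenvalue exceeds $B$, so

$$\sum_{\lambda\ \mathrm{removed}}\lambda^p\lesssim\epsilon^{3-p}Nl^{p-1},\qquad p=0,1,2.\tag{B3}$$

In particular, $m\lesssim\epsilon^3N/l$, and $\operatorname{tr}G_k=N(1+O(\epsilon^2))$ for every $k$.

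Equation (B2) now gives the lower bound $\|H_k\|_F^2\ge(1-O(\epsilon))\Upsilon_kN$. Put $r=N/D_0+\sum_k\Upsilon_k$, so that $l\le r\le2\Lambda l$. Summing the increments of $t_2$ and using Eq. (B3), we find

$$\operatorname{tr}G_l^2\ge(1-O(\epsilon))Nr .$$

Next, $\operatorname{tr}R_k\le\operatorname{tr}R_{k-1}+\operatorname{tr}R_{k-1}T_k+N^{-2}$, which gives $\operatorname{tr}R_l\lesssim\epsilon^2N$. By Eq. (A4),

$$\operatorname{tr}(Y_lY_l^T)^2\ge\operatorname{tr}G_l^2-2B\operatorname{tr}R_l\ge(1-O(\epsilon))Nr,\qquad\operatorname{tr}Y_lY_l^T\le(1+O(\epsilon))N.\tag{B4}$$

**Arbitrary gains.** Given admissible gains $K'$, take the net point in the same cube. Their values of $r$ differ by $O(l\rho)$. The Lemma gives $\|Y_l'-Y_l\|\le N^{-6}$, so $Y_l'$ satisfies the final bounds in Eq. (B4), and $\|Y_l'\|^2\le2B$. By Weyl's inequality, $C_l'=X_l'X_l'^T$ obeys

$$\|C_l'\|_F^2\ge\operatorname{tr}(Y_l'Y_l'^T)^2-4mB^2\ge(1-O(\epsilon))Nr,\qquad\sum_{a>m}\lambda_a(C_l')\le(1+O(\epsilon))N.\tag{B5}$$

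Equation (A2) yields $\sqrt{D_l'}\le(1+O(\epsilon))\sqrt{N/r}$, which proves Eq. (3).

**Equal gains.** If $K_k=I$ for all $k$, then $r=N/D_0+l$, its smallest possible value. We have $\mathbb E\operatorname{tr}C_k=N$ and

$$\mathbb E(\operatorname{tr}C_k)^2\le\Big(1+\frac2N\Big)\mathbb E(\operatorname{tr}C_{k-1})^2,$$

$$\mathbb E\operatorname{tr}C_k^2=\Big(1+\frac1N\Big)\mathbb E\operatorname{tr}C_{k-1}^2+\frac1N\mathbb E(\operatorname{tr}C_{k-1})^2 .$$

For $l^3\ln N=o(N)$, it follows that $\operatorname{tr}C_l/N\to1$ in probability and $\mathbb E\operatorname{tr}C_l^2\le(1+o(1))Nr$. Together with Eq. (B5), this forces $\operatorname{tr}C_l^2/(Nr)\to1$ in probability. The second assertion of Theorem 1 follows. ∎

## Appendix C: Analysis of the variance-dependent gains

We prove Theorem 2. Condition on the earlier layers. By rotation and scaling, take the incoming covariance to be $C=\mathrm{diag}(\mu_1,\dots,\mu_N)$, with decreasing entries and $\sum_a\mu_a^2=1$. Its dimensionality is $D=(\operatorname{tr}C)^2$.

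Let $f(\xi)$ be $1-\eta\tanh\xi$ divided by its expectation. Then $1/2\le f\le2$ and $0<-f'\le1/2$. Up to a scalar, the outgoing covariance has the spectrum of

$$M=\frac1N\sum_if(\xi_i)\,C^{1/2}z_iz_i^TC^{1/2}.$$

Sign symmetry and Gaussian integration by parts give

$$\bar M:=\mathbb EM=\mathrm{diag}\big(\mu_a(1-\beta_a\mu_a)\big),\qquad\beta_a=-2\,\mathbb E\big[z_{1a}^2f'(\xi_1)\big].$$

Here $\beta_a\le1$, and $1-\beta_a\mu_a=\mathbb E[z_{1a}^2f(\xi_1)]\ge1/2$. Since $\mathbb E\xi_1^2=2$, the event $\{|\xi_1|\le3,\ |z_{1a}|\ge1/2\}$ has probability at least $1/3$. Thus $\beta_a\ge\beta$ for a constant $\beta\in(0,1]$.

Put $\delta=\beta/12$, $\epsilon=N^{-2/5}$ and $j=\lfloor c_*N^{2/3}\rfloor$, with $c_*>0$ chosen below. Let $h(C)$ be the harmonic mean of the $j$ largest eigenvalues, and define

$$\Phi(C)=\frac1{\|C\|_F}\max\Big\{\frac{\delta\operatorname{tr}C}{\sqrt j},\ \frac{\sqrt j\,h(C)}{\delta^2}\Big\}.$$

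Since $\operatorname{tr}C\ge jh(C)$, the condition $\Phi(C)\ge1$ implies $D\ge\delta^4j$. It holds at the input because $D_0\ge N/\Lambda$. It suffices to show that one layer preserves it outside probability $\exp(-cN^{1/5})$.

**One-layer estimates.** We claim that, outside this probability,

$$\operatorname{tr}M\ge(1-D^{-1/2}-\epsilon)\operatorname{tr}C,\tag{C1}$$

$$\|M\|_F^2\le1-\beta\sum_a\mu_a^3+2\epsilon+O(D/N),\tag{C2}$$

$$h(M)\ge\big(1-2h(C)-\epsilon-O(j/N)\big)h(C).\tag{C3}$$

For any fixed $Q\succeq0$ with $\operatorname{tr}Q\le2$, the variables $f(\xi_i)z_i^TQz_i$ have bounded subexponential norm. By Bernstein's inequality, their average is within $\epsilon$ of its mean outside probability $2\exp(-cN^{1/5})$. Taking $Q=C/\operatorname{tr}C$ proves Eq. (C1). Taking $Q=C\bar M$ gives $\operatorname{tr}\bar M(M-\bar M)\le\epsilon$.

For Eq. (C2), it remains to show that $\|M-\bar M\|_F^2\lesssim D/N$. We use Adamczak's inequality [10, Theorem 4]. For independent centered Euclidean vectors $V_i$, let $Z=\|\sum_iV_i\|$ and $v=\sup_{\|u\|=1}\sum_i\mathbb E\langle V_i,u\rangle^2$. Then

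$$\mathbb P(Z\ge2\mathbb EZ+t)\le e^{-t^2/4v}+3\exp\Big(-\frac{ct}{\|\max_i\|V_i\|\|_{\psi_1}}\Big),$$

where $\psi_1$ denotes the subexponential norm.

Apply this to the centered summands of $NM$, with the Frobenius norm. We have $\mathbb EZ^2\le12DN$, and the $\psi_1$ norm is $O(\sqrt D\ln N)$. Also $v\le12N$, because $C^{1/2}uC^{1/2}$ has nuclear norm at most one when $\|u\|_F=1$. The choice $t=\sqrt{DN}$ gives the required bound and probability, since $D\geq\delta^4j$.

For Eq. (C3), we may assume $\mu_j>0$. Write the leading $j\times j$ block as $M_{[j]}=\bar M_{[j]}^{1/2}(I+E)\bar M_{[j]}^{1/2}$. Equation (A1) with $u=j$ gives $\|E\|\lesssim\sqrt{j/N}$, so $(I+E)^{-1}\preceq I-E+O(j/N)I$. Applying the Bernstein estimate to the term linear in $E$, we obtain

$$\operatorname{tr}M_{[j]}^{-1}\le\big(1+\epsilon+O(j/N)\big)\operatorname{tr}\bar M_{[j]}^{-1},\qquad\operatorname{tr}\bar M_{[j]}^{-1}\le\sum_{a\le j}\Big(\frac1{\mu_a}+2\Big).$$

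Cauchy interlacing gives $h(M)\ge j/\operatorname{tr}M_{[j]}^{-1}$, and Eq. (C3) follows.

**Invariance.** Suppose first that $1\le\Phi(C)\le2$. Then $\operatorname{tr}C\le2\sqrt j/\delta$ and $\mu_j\le h(C)\le2\delta^2/\sqrt j$. Hence $\sum_{a>j}\mu_a^2\le4\delta\le1/2$. Hölder's inequality on the first $j$ entries gives $\sum_a\mu_a^3\ge1/(3\sqrt j)$. By Eq. (C2),

$$\|M\|_F\le1-\frac{2\delta}{\sqrt j}+\epsilon+O(j/N).$$

By Eq. (C1) or Eq. (C3), the term attaining the maximum in $\Phi(C)$ is multiplied by at least $1-\delta/\sqrt j-\epsilon-O(j/N)$. The implicit constants do not depend on $c_*$. Since $j/N\le c_*^{3/2}/\sqrt j$ and $\epsilon=o(j^{-1/2})$, a small enough $c_*$ ensures $\Phi(M)\ge\Phi(C)$.

Suppose next that $\Phi(C)>2$. As $h(C)\le j^{-1/2}$, both terms in the maximum are multiplied by at least $1-o(1)$. If $D\le N^{3/4}$, then $\|M\|_F\le1+o(1)$. If $D>N^{3/4}$, then $\|M\|_F=O(1)$ while the first term diverges. In both cases $\Phi(M)\ge1$.

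A union bound over the layers proves Theorem 2. ∎

## Appendix D: The covariance spectrum at arbitrary depth

We prove Theorem 3. For a constant $a_0\ge1$ chosen last, set

$$d=\Big\lceil a_0\Big(\sqrt{Nl}+\frac{N\ln N}l\Big)\Big\rceil,\qquad s=\frac{dl}N\ge\ln N,\qquad J=\lceil230\Lambda\rceil d .$$

We may assume $J\le c_0N$ for a small constant $c_0$, since otherwise $D_l\le N\lesssim d$. In particular, $l\le N$. None of the constants in the estimates below depends on $a_0$.

Fix a gain sequence, and take $C_0$ diagonal with decreasing entries. We use Newman's volume argument [11]. By rotation invariance, a principal minor of $X_l^TX_l$ on a set $\mathcal I$ of size $j$ has the law of

$$\prod_{a\in\mathcal I}(C_0)_{aa}\prod_{k=1}^l\det S_k,\qquad S_k=\frac1NZ_k^TK_k^2Z_k,$$

where the $Z_k$ are independent standard Gaussian $N\times j$ matrices. The product $\lambda_1\cdots\lambda_j$ of eigenvalues of $C_l$ is at least each such minor, and at most their sum.

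**Upper bound on volumes.** Let $d\le j\le J$, and put

$$\psi_k=\sum_a\ln\max\{\lambda_a(S_k),1/2\}\ \ge\ \ln\det S_k .$$

This is a $\sqrt{8\Lambda j/N}$-Lipschitz function of $Z_k$. By Eq. (A1), $\|S_k-I\|\le1/2$ outside probability $2e^{-cN}$. On that event,

$$\psi_k\le\operatorname{tr}(S_k-I)-\tfrac14\|S_k-I\|_F^2 .$$

The right side has mean $-\Upsilon_kj(j+1)/(4N)$. Both sides have polynomially bounded second moments, so $\mathbb E\psi_k\le-j^2/(5N)$.

Gaussian concentration gives $\sum_k\psi_k\le-j^2l/(10N)$ outside probability $e^{-cj^3l/N}\le e^{-cj^2s}$. There are at most $N^j\le e^{js}$ minors. Hence, outside probability $e^{-cd^2s}$,

$$\lambda_1\cdots\lambda_j\le(\Lambda N)^je^{-j^2l/(10N)}\qquad\text{for }j=d\text{ and }j=J.\tag{D1}$$

**Lower bound on a volume.** Take $\mathcal I=\{1,\dots,2d\}$. The assumption on $C_0$ gives $(C_0)_{aa}\ge1/2$ on this set.

Gram–Schmidt writes $\det S_k$ as a product of $2d$ factors. Conditionally on the preceding columns, each has the form $Q=N^{-1}\sum_i\nu_iz_i^2$, with $0\le\nu_i\le\Lambda$ and $\sum_i\nu_i\ge N-2d\Lambda$. Concavity of the logarithm gives

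$$\mathbb Ee^{-tQ}\le(1+2t\Lambda/N)^{-n/2},\qquad n=N/\Lambda-2d .$$

Integrating against $t^{d-1}/\Gamma(d)$ over $t>0$,

$$\mathbb EQ^{-d}\le\prod_{i=1}^d\frac{N/\Lambda}{n-2i}\le e^{8\Lambda d^2/N}.$$

Thus $\mathbb E\prod_k(\det S_k)^{-d}\le e^{16\Lambda d^2s}$. By Markov's inequality, $\lambda_1\cdots\lambda_{2d}\ge4^{-d}e^{-17\Lambda ds}$ outside probability $e^{-d^2s}$.

Divide this by Eq. (D1) with $j=d$, and use Eq. (D1) again with $j=J$. Since $4\Lambda N\le e^{2s}$, we obtain

$$\sigma_{d+1}(X_l)\ge e^s\tau,\qquad\sigma_J(X_l)\le\tau,\qquad\tau:=e^{-(19\Lambda+2)s/2}.\tag{D2}$$

**The number of removed directions.** Run Eq. (A3) with $B=N^2e^{(2\Lambda+1)s}$. For a unit vector $u$, the variable $Q=\|A_ku\|^2$ has mean one. Gaussian integration by parts gives $\mathbb EQ^{q+1}\le(1+2\Lambda q/N)\mathbb EQ^q$. Therefore $\|Q\|_{L^d}\le\gamma:=1+2\Lambda d/N$.

For fixed $G\succeq0$ with orthonormal eigenvectors $u_a$, the vectors $A_ku_a$ are independent. Hadamard's and Minkowski's inequalities give, for $t>0$,

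$$\mathbb E\det(I+tA_kGA_k^T)^d\le\prod_a\mathbb E\big(1+t\lambda_a(G)\|A_ku_a\|^2\big)^d\le\det(I+\gamma tG)^d .$$

Let $t_k=N^{-2}\gamma^{-k}$, so that $t_kB\ge e^s$ for $k\le l$. Each removal divides $\det(I+t_kG_k^-)$ by at least $e^s$. The shift in Eq. (A3) multiplies the determinant by at most $\exp(N^{-4})$. Consequently

$$\exp\big(ds\,m_k-dkN^{-4}\big)\det(I+t_kG_k)^d$$

is a supermartingale, with initial value at most $e$. It follows that $\mathbb Ee^{dsm}\le e^2$. Thus $m\le d/2$ outside probability $e^{2-d^2s/2}$.

**Arbitrary gains.** Choose $\rho=\tau/(N^3B)$. The $\rho$-net has $e^{O(Nls)}$ points, and the failure probability at each point is at most $e^{-cd^2s}$. Since $d^2\ge a_0^2Nl$, a large constant $a_0$ makes the total at most $e^{-N}$. We sum over $l\le N$ and intersect with $\Omega$.

By the Lemma, every admissible product $X_l'$ differs from the product at a net point by a matrix of rank at most $2m\le d$, plus a matrix of norm at most $\tau$. Equation (D2) and Weyl's inequality give

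$$\sigma_1(X_l')\ge(N-1)\tau,\qquad\sigma_{J+d}(X_l')\le2\tau .$$

By Eq. (A2), $\sqrt{D_l'}\le\sqrt{J+d}+4N/(N-1)^2$. Hence $D_l'\lesssim d$, which proves Theorem 3. ∎

## Appendix E: Construction of whitening gains

We prove Theorem 4. Here $N$ is fixed, and constants may depend on $N$, $\Lambda$ and $C_0$. Let $\mathcal K$ be the compact set of matrices with positive determinant and all singular values in $[e^{-1},e]$.

We first find blocks of layers that can realize every element of $\mathcal K$. The $n=N^2$ matrices $e_ae_a^T$ and $e_a(e_a+e_b)^T$, $a\ne b$, form a basis $E_1,\dots,E_n$ of the matrix space. Each is a rank-one idempotent, so $E_k=L_k^{-1}e_1e_1^TL_k$ for some invertible $L_k$.

Put $L_0=L_{n+1}=I$, and consider $n+1$ layers with weights $W_k=L_kL_{k-1}^{-1}$. With gains $K_k=I+u_ke_1e_1^T$ for $k\le n$ and $K_{n+1}=I$, their product is

$$(I+u_nE_n)\cdots(I+u_1E_1).$$

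Its derivative at $u=0$ is invertible, and the gains are admissible for small $u$. The implicit function theorem gives an open neighborhood $\mathcal U$ of $I$ and a nonempty open set of weights for which every element of $\mathcal U$ is realized by admissible gains.

The group of matrices with positive determinant is connected, so $\mathcal K\subset\mathcal U^q$ for some $q$. For a block of $q(n+1)$ layers, there is thus a nonempty open set of weights for which all of $\mathcal K$ is realized. Call a block *flexible* if its weights lie in this set. This event has positive probability.

Divide the network into consecutive blocks of this length. Let $\nu$ be the number of flexible blocks within the first $l$ layers, and set all gains outside them to one. Then

$$X_l=F_\nu O_\nu F_{\nu-1}\cdots O_1F_0,$$

where each $O_i\in\mathcal K$ can be chosen freely. The $F_i$ are the products over the gaps, and $F_0$ includes $C_0^{1/2}$.

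Almost surely, $\nu/l$ tends to a positive constant. By the Borel–Cantelli lemma, for large $l$ all gaps have length $O(\ln l)$. The condition number of a Gaussian matrix has a polynomially decaying tail, so likewise each $W_k$ with $k\le l$ has log condition number $O(\ln l)$. Every $F_i$ therefore has log condition number $O(\ln^2l)$, which is at most $\nu$ for large $l$.

Write singular value decompositions $F_i=U_ie^{y_i}V_i^T$, with $y_i$ diagonal. Choose them successively, ordering the entries of $y_i$ oppositely to those of $y_0+\dots+y_{i-1}$. If necessary, flip the sign of one column in both $U_i$ and $V_i$, so that $\det(V_iU_{i-1}^T)=1$.

Call the difference between the largest and smallest diagonal entries the spread. The spread of a sum of two oppositely ordered sequences is at most the larger of their spreads. Hence $\sum_iy_i$ has spread at most $\nu$, and we can write $\sum_iy_i=\alpha I+y$ with $y$ diagonal and $\|y\|\le\nu$.

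Choose $O_i=V_ie^{-y/\nu}U_{i-1}^T\in\mathcal K$. Then $X_l=e^\alpha U_\nu V_0^T$, and $C_l=e^{2\alpha}I$. ∎
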